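# Locating Sources at Minimum Cost When Flow Demands Are Comparable

Claude

*Autonomous unpublished manuscript*

**Abstract**

The source location problem asks for a cheapest vertex set of an undirected network from which each vertex $v$ can receive $d(v)$ units of flow. It is polynomially solvable for uniform demands and strongly NP-hard in general. We show that it remains polynomially solvable whenever the demands are positive and lie within a fixed factor $\alpha$ of one another. The algorithm accepts arbitrary nonnegative real capacities and costs and takes $O(n^{\lceil 2\alpha\rceil}M)$ time, where $n$ is the number of vertices and $M$ is the time for one maximum flow. For integer capacities and demands, we also give a randomized algorithm whose running time is $2^{O(\delta)}$ times a polynomial, where $\delta$ is the difference between the largest and smallest demands. For integer data, the problem is thus polynomially solvable for every fixed maximum demand, which was previously known up to three, and it is fixed-parameter tractable in the maximum demand with randomization. Under the (randomized) exponential time hypothesis, neither exponent can be made sublinear.

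## 1. Introduction

Consider a network $\mathcal N=(G,u,d,c)$, where $G=(V,E)$ is an undirected graph with $n$ vertices and $m$ edges. Each edge $e$ has a capacity $u(e)\ge0$, and each vertex $v$ has a demand $d(v)\ge0$ and a cost $c(v)\ge0$. Let $\lambda(S,v)$ be the maximum flow value from $S\subseteq V$ to $v$, taken to be $0$ for $S=\emptyset$ and $+\infty$ for $v\in S$. The set $S$ *covers* $v$ if $\lambda(S,v)\ge d(v)$, and it is *feasible* if it covers every vertex. Problem SOURCE LOCATION is

$$\text{Minimize } c(S)=\sum_{v\in S}c(v)\quad\text{over all feasible sets } S\subseteq V. \tag{1.1}$$

We denote the largest demand by $D$ and the smallest by $g$. We write $M\ge n+m$ for the time of a maximum flow computation, and $L$ for the binary length of a rational instance.

Tamura et al. [18] solved the case of uniform costs by a greedy algorithm. Arata, Iwata, Makino and Fujishige [1] implemented it in $O(nM)$ time and solved the case of uniform demands in $O(n(m+n\log n))$ time. They also proved weak NP-hardness of the general case and asked whether it has a pseudo-polynomial algorithm. Sakashita, Makino and Fujishige [16] showed that it is strongly NP-hard, with approximation threshold $\Theta(\log\sum_v d(v))$ for integer data. Also for integer data, Kortsarz and Nutov gave an $O(nD^3)$ time algorithm for trees, a linear time algorithm for $D\le3$ [10], and an $O(D)$-approximation algorithm [11].

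These results leave open how far the demands may depart from uniformity before the problem becomes hard. For general graphs and costs, we know of no earlier polynomial algorithm for any fixed bound $\alpha>1$ on $D/g$, or for integer data with $D=4$. In this paper we answer the question for both the ratio and the difference of the demands.

First, suppose that $g>0$ and let $\alpha=D/g$. We solve SOURCE LOCATION in $O(n^{\lceil2\alpha\rceil}M)$ time, which is strongly polynomial for every fixed $\alpha$. The uniform demand algorithm of [1] relies on the minimal deficient sets (defined in Section 2) being disjoint. We extend this fact as follows: if $q$ minimal deficient sets share a vertex, and none lies in the union of the others, then $q<2\alpha$. This bound is sharp.

Second, suppose that capacities and demands are integers and let $\delta=D-g$. We give a randomized algorithm with running time $2^{O(\delta)}L^{O(1)}$. Its main step expresses all the constraints that involve a given vertex by a single spanning condition in a space of dimension at most $\delta$.

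Finally, we prove lower bounds under the exponential time hypothesis (ETH) that match both exponents up to constant factors. We relate the coefficient $2$ of $\alpha$ to the maximum weight clique problem. We also show that the uniform cost case has no such extension unless P = NP: costs in $\{1,1+\varepsilon\}$ already make the problem NP-hard.

**Table 1:** Exact algorithms for arbitrary costs. New results are in bold.

| Demands | Data $u,d$ | Running time | Excluded under ETH |
|---|---|---|---|
| $D=g$ | real | $O(n(m+n\log n))$ [1] | |
| $D\le3$ | integer | linear [10] | |
| $0<D\le\alpha g$ | real | $\boldsymbol{O(n^{\lceil2\alpha\rceil}M)}$ | $\boldsymbol{f(\alpha)L^{o(\alpha)}}$ |
| $D\le g+\delta$ | integer | $\boldsymbol{2^{O(\delta)}L^{O(1)}}$ (randomized) | $\boldsymbol{2^{o(\delta)}L^{O(1)}}$ |
| $D\le k$ | integer | $\boldsymbol{O(n^{2k}M)}$; $\boldsymbol{2^{O(k)}L^{O(1)}}$ (randomized) | $\boldsymbol{2^{o(k)}L^{O(1)}}$ |

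Section 2 describes a tree on which both algorithms work. Sections 3 and 4 treat a bounded ratio and a bounded difference, respectively. Section 5 contains the hardness results.

## 2. A Tree Representation of the Constraints

For $X\subseteq V$, let $\kappa(X)$ be the total capacity of the edges with exactly one end in $X$. This function is submodular and posi-modular:

$$\kappa(X)+\kappa(Y)\ge\kappa(X\cap Y)+\kappa(X\cup Y), \tag{2.1}$$

$$\kappa(X)+\kappa(Y)\ge\kappa(X-Y)+\kappa(Y-X). \tag{2.2}$$

For nonempty $W\subseteq V$, including $W=V$, put $d(W)=\max_{v\in W}d(v)$, and call $W$ *deficient* if $\kappa(W)<d(W)$. Let $\mathcal W$ be the family of inclusion-minimal deficient sets, and let $\mathcal W_t$ consist of those containing the vertex $t$. By the max-flow min-cut theorem, a set is feasible if and only if it meets every member of $\mathcal W$ [18].

We note a useful normalization. Let $\mu$ be the minimum cut capacity of $G$. If $D>0$, every feasible set is nonempty, and a nonempty set can send $\mu$ units to any vertex. Raising all demands below $\min\{\mu,D\}$ to this value therefore preserves the feasible sets. Hence $g$ may be replaced by $\max\{g,\min\{\mu,D\}\}$ in our algorithms. For integer data, we may delete edges of capacity zero, discard components without demand, and solve the other components separately. This allows us to assume $g\ge1$.

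Sakashita, Makino, Nagamochi and Fujishige [17] showed that the members of $\mathcal W$ are subtrees of a common tree; see [3, 7] for digraphs with uniform demands. We need a particular rooted tree, which is an ordered cuts tree in the sense of Kolmogorov [9], and we include its construction for completeness.

Number the vertices so that $d(v_1)\le\cdots\le d(v_n)$. The *top* of a nonempty set is its vertex of largest index. For $j<n$, let $X(v_j)$ be the smallest minimizer of $\kappa$ among the sets with top $v_j$. It exists by (2.1) and is found by one maximum flow computation. Put $X(v_n)=V$.

Call a nonempty set $W$ *anchored* if $\kappa(Y)>\kappa(W)$ for every proper subset $Y$ containing the top of $W$. The sets $X(v_j)$ with $j<n$ are anchored. So is every $W\in\mathcal W$, since such a subset satisfies $\kappa(Y)\ge d(Y)=d(W)>\kappa(W)$.

**Lemma 2.1:** *Let $W$ be anchored with top $v_l$. Then $W\subseteq X(v_l)$. If $j<l$ and $W$ meets $X(v_j)$, then $v_j\in W$.*

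**Proof.** The first claim is trivial for $l=n$. For $l<n$, the set $W\cup X(v_l)$ has top $v_l$, so its capacity is at least $\kappa(X(v_l))$. By (2.1), $\kappa(W\cap X(v_l))\le\kappa(W)$. As $W$ is anchored, $W\subseteq X(v_l)$.

Now let $j<l$ and $v_j\notin W$. The set $X(v_j)-W$ has top $v_j$, so its capacity is at least $\kappa(X(v_j))$. By (2.2), $\kappa(W-X(v_j))\le\kappa(W)$. Since $v_l\in W-X(v_j)$, this forces $W\cap X(v_j)=\emptyset$. □

**Lemma 2.2** (cf. [9, 17])**:** *In $O(nM)$ time we can construct a tree $T$ on $V$, rooted at $v_n$, with the following properties.*

(i) *Indices increase toward the root, and $X(t)$ consists of $t$ and its descendants.*

(ii) *Every $W\in\mathcal W$ induces a subtree of $T$, and the top of $W$ is its vertex nearest to the root.*

**Proof.** Suppose that $j<l<n$ and that $X(v_j)$ meets $X(v_l)$. Lemma 2.1 gives $v_j\in X(v_l)$. The union of the two sets has top $v_l$, so (2.1) gives $\kappa(X(v_j)\cap X(v_l))\le\kappa(X(v_j))$. Hence $X(v_j)\subseteq X(v_l)$.

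The sets $X(v)$ thus form a laminar family, and they are distinct because their tops are. Moreover, $v\in X(t)$ holds exactly when $X(v)\subseteq X(t)$. The inclusion tree of this family satisfies (i).

Let $W\in\mathcal W$ have top $w$. By Lemma 2.1, each $x\in W-\{w\}$ is a descendant of $w$. If $v$ lies strictly between $x$ and $w$ in $T$, then $W$ meets $X(v)$, and so $v\in W$. This proves (ii). □

The maximum $d(W)$ is not additive in $W$, but on the sets through a fixed vertex $t$ it can be replaced by an additive function. Let $t=t_0,t_1,\dots,t_p=v_n$ be the path from $t$ to the root. Define

$$\eta_t(t_0)=d(t_0),\qquad \eta_t(t_i)=d(t_i)-d(t_{i-1})\quad(1\le i\le p),$$

and let $\eta_t$ vanish off the path. Put

$$\eta_t(Y)=\sum_{v\in Y}\eta_t(v),\qquad \varphi_t(Y)=\kappa(Y)-\eta_t(Y).$$

Then $\eta_t\ge0$, $\eta_t(V)=D$, and $\varphi_t$ is submodular. Let $\mathcal L_t$ be the family of sets whose intersection with the path is $\{t_0,\dots,t_i\}$ for some $i\ge0$. It is closed under union and intersection.

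**Lemma 2.3:** *Every $Y\in\mathcal L_t$ with $\varphi_t(Y)<0$ is deficient. Every $W\in\mathcal W_t$ belongs to $\mathcal L_t$ and satisfies $\varphi_t(W)<0$.*

**Proof.** If $Y$ meets the path in $\{t_0,\dots,t_i\}$, then $\eta_t(Y)=d(t_i)\le d(Y)$. By Lemma 2.2(ii), each $W\in\mathcal W_t$ has this form with $t_i$ as its top, so that $\eta_t(W)=d(W)$. □

## 3. The Bounded Ratio Case

In this section we assume $g>0$ and put $\alpha=D/g$ and $r=\lceil2\alpha\rceil-1$. Note that $r\ge1$.

### 3.1. Minimal Deficient Sets with a Common Vertex

For sets $Y_1,\dots,Y_q$, the *private part* of $Y_i$ is $Y_i-\bigcup_{j\ne i}Y_j$. The next inequality is (2.2) for $q=2$, and for $q=3$ it is the known triple inequality for cuts [14].

**Lemma 3.1:** *Let $Y_1,\dots,Y_q\subseteq V$, $q\ge2$, have private parts $P_1,\dots,P_q$. Let $K_j$ be the set of vertices lying in at least $j$ of the $Y_i$. Then*

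$$\sum_{i=1}^q\kappa(Y_i)\ \ge\ \sum_{i=1}^q\kappa(P_i)+\sum_{j=3}^q\kappa(K_j). \tag{3.1}$$

**Proof.** Consider an edge whose ends lie in $a$ and $b$ of the sets, where $a\le b$. If $a=b$, the right side counts the edge only when it joins two different private parts. In that case both sides count it twice.

If $a<b$, the left side counts the edge at least $b-a$ times. The right side counts it once for $(a,b)=(0,1)$, $b-2$ times for $a=0$ and $b\ge2$, $b-1$ times for $a=1$, and $b-a$ times for $a\ge2$. □

**Theorem 3.2:** *Let $W_1,\dots,W_q$, $q\ge2$, be minimal deficient sets with a common vertex. If their private parts $P_1,\dots,P_q$ are all nonempty, then*

$$\sum_{i=1}^q d(P_i)<2D.$$

*In particular, $q<2\alpha$.*

**Proof.** Let $t$ be a common vertex, and write $\varphi=\varphi_t$ and $\eta=\eta_t$. We first enlarge the sets $W_i$ without changing their private parts. Put

$$U=\bigcup_{j}W_j,\qquad U_i=U-\bigcup_{j\ne i}P_j .$$

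Let $Y_i$ minimize $\varphi$ among the members of $\mathcal L_t$ contained in $U_i$. Since $W_i$ is one of these members, $\varphi(Y_i)\le\varphi(W_i)<0$.

We claim that $W_i\subseteq Y_i$. Otherwise $W_i\cap Y_i\in\mathcal L_t$ is a proper subset of $W_i$. It is then not deficient, so $\varphi(W_i\cap Y_i)\ge0$ by Lemma 2.3. Submodularity gives

$$\varphi(W_i\cup Y_i)\le\varphi(Y_i)+\varphi(W_i)-\varphi(W_i\cap Y_i)<\varphi(Y_i),$$

contrary to the choice of $Y_i$.

Thus $P_i$ lies in $Y_i$, and by construction it avoids every other $Y_j$. Conversely, a vertex that lies only in $Y_i$ belongs to $U$ and to no $W_j$ with $j\neq i$, so it belongs to $P_i$. The private parts of $Y_1,\dots,Y_q$ are therefore $P_1,\dots,P_q$.

Define $K_1,\dots,K_q$ as in Lemma 3.1. Each $K_j$ is a union of intersections of the $Y_i$ and hence belongs to $\mathcal L_t$. For $j\ge2$ it avoids all private parts, so $K_j\subseteq U_j$ and $\varphi(K_j)\ge\varphi(Y_j)$. We also have $\sum_i\eta(Y_i)=\sum_j\eta(K_j)$. Now (3.1) yields

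$$\begin{aligned}
\sum_{i=1}^q\kappa(P_i)&\le\sum_{i=1}^q\varphi(Y_i)-\sum_{j=3}^q\varphi(K_j)+\eta(K_1)+\eta(K_2)\\
&\le\varphi(Y_1)+\varphi(Y_2)+2D\ <\ 2D.
\end{aligned}$$

Finally, $P_i$ is a nonempty proper subset of $W_i$, because $t\notin P_i$. Hence $\kappa(P_i)\ge d(P_i)\ge g$. □

For $\alpha=1$, the theorem says that minimal deficient sets are pairwise disjoint, as observed in [1]. In general, it shows that a few sources do the work of all the others at any given vertex.

**Corollary 3.3:** *For every $t\in V$ and $J\subseteq V$, some $I\subseteq J$ with $|I|\le r$ meets every member of $\mathcal W_t$ that $J$ meets.*

**Proof.** Take an inclusion-minimal $I=\{x_1,\dots,x_q\}\subseteq J$ that meets these members. For each $i$ there is $W_i\in\mathcal W_t$ with $W_i\cap I=\{x_i\}$, so $x_i$ lies in the private part of $W_i$. Either $q\le1$, or $q<2\alpha$ by Theorem 3.2. □

The bound is sharp. For $q\ge2$, join two vertices $t,h$ by paths $t,x_i,h$ $(1\le i\le q)$ with $u(t,x_i)=q+1$ and $u(x_i,h)=q$. Give $t$ demand $q(q+1)$ and all other vertices demand $2q$. Then $r=q$. Each $\{t,x_i\}$ is a minimal deficient set, so no vertex can be dropped from $J=\{x_1,\dots,x_q\}$.

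### 3.2. A Dynamic Programming Algorithm

Call $A\subseteq X(t)$ *admissible at $t$* if it meets every member of $\mathcal W$ contained in $X(t)$. At the root, this is the same as being feasible.

**Lemma 3.4:** *Let $A\subseteq X(t)$, and suppose that $A\cap X(s)$ is admissible at each child $s$ of $t$. Then $A$ is admissible at $t$ if and only if $A\cup(V-X(t))$ covers $t$.*

**Proof.** If $t$ is not covered, there is a deficient subset of $X(t)-A$, and it contains a minimal one. Conversely, let $W\in\mathcal W$ lie in $X(t)-A$. By assumption, $W$ lies in no $X(s)$ with $s$ a child of $t$. Being a subtree, it contains $t$. Thus $\kappa(W)<d(W)=d(t)$, and $t$ is not covered. □

For each $K\subseteq X(t)$ with $|K|\le r$, the algorithm stores at most one set $A_t(K)$. This set is admissible at $t$ and contains $K$.

**Algorithm RATIO**

**Step 0:** Construct $T$. Initially all entries $A_t(K)$ are undefined.

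**Step 1:** For $t=v_1,\dots,v_n$ in this order, consider each $I\subseteq X(t)$ with $|I|\le r$ such that $A_s(I\cap X(s))$ is defined for every child $s$ of $t$.

- **(1-1)** Form $A:=(I\cap\{t\})\cup\bigcup_s A_s(I\cap X(s))$, where $s$ ranges over the children of $t$.
- **(1-2)** If $A\cup(V-X(t))$ covers $t$, put $A_t(K):=A$ for each $K\subseteq I$ whose entry is undefined or costs more than $A$.

**Step 2:** Output $A_{v_n}(\emptyset)$. □

**Theorem 3.5:** *If all demands are positive and $\alpha=D/g$, algorithm* RATIO *solves* SOURCE LOCATION *in $O(n^{\lceil2\alpha\rceil}M)$ time.*

**Proof.** By induction and Lemma 3.4, every defined entry $A_t(K)$ contains $K$ and is admissible at $t$.

Fix an optimal solution $S$. From the leaves upward, obtain $I_t$ by applying Corollary 3.3 to $t$ and

$$J_t=(S\cap\{t\})\cup\bigcup_{s\text{ child of }t}I_s .$$

Then $I_t\subseteq S\cap X(t)$ and $|I_t|\le r$. Also $I_t\cap X(s)\subseteq I_s$ for each child $s$. We prove two statements by induction.

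(a) $I_t$ meets every member of $\mathcal W_t$ that $S\cap X(t)$ meets.

(b) For every $K\subseteq I_t$, the entry $A_t(K)$ is defined and costs at most $c(S\cap X(t))$.

For (a), let $W\in\mathcal W_t$ contain $x\in S\cap X(t)$. If $x=t$, then $x\in J_t$. Otherwise $x\in X(s)$ for a child $s$. The subtree $W$ then contains $s$, and $I_s$ meets $W$ by induction. In both cases $J_t$ meets $W$, and hence so does $I_t$.

For (b), induction shows that Step 1 considers $I=I_t$ and forms a set $A\supseteq I_t$ with $c(A)\le c(S\cap X(t))$. Let $W\in\mathcal W$ lie in $X(t)$. If $t\in W$, then $I_t$ meets $W$ by (a) and the feasibility of $S$. Otherwise $W\subseteq X(s)$ for a child $s$, and the admissible set $A\cap X(s)$ meets $W$. Thus $A$ is admissible and passes the test in (1-2), which proves (b). At the root, (b) shows that the output is optimal.

For each $t$, the number of pairs $K\subseteq I$ is at most $\sum_{j\le r}\binom nj2^j\le e^2n^r$. Each set $I$ requires one maximum flow computation, and each pair requires $O(n)$ further time. The total is $O(n^{r+1}M)$. □

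The normalization of Section 2 now gives the following.

**Corollary 3.6:** *If capacities and demands are integers and $D\le k$ for a positive integer $k$, then* SOURCE LOCATION *can be solved deterministically in $O(n^{2k}M)$ time.*

## 4. The Bounded Difference Case

In this section capacities and demands are integers, costs are rational, and $\delta=D-g$. We assume $g\ge1$, since the normalization does not increase $\delta$. Our aim is to remove the parameter from the exponent of $n$.

### 4.1. A Linear Representation

A *core* is an inclusion-minimal nonempty set $C$ with $\kappa(C)<g$. At least one core exists, since $\kappa(V)=0$, and every core is deficient. The cores are the minimal deficient sets for the uniform demand $g$, so they are pairwise disjoint.

They can be found in polynomial time. Reduce $V$ to a minimal set $S_0$ that is feasible for the uniform demand $g$. It consists of one vertex from each core. The core of $s\in S_0$ consists of the vertices $x$ for which $(S_0-\{s\})\cup\{x\}$ is still feasible for that demand.

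**Lemma 4.1:** *For every vertex $t$ there is a core $C_t$ such that no member of $\mathcal W_t$ meets any other core.*

**Proof.** We first show that a core $C$ meeting $W\in\mathcal W$ contains the top of $W$. Otherwise $C\ne W$, and hence $C\not\subseteq W$ by the minimality of $W$. Thus $C-W$ is a nonempty proper subset of $C$, and $\kappa(C-W)\ge g>\kappa(C)$. By (2.2), $\kappa(W-C)<\kappa(W)$, although $W$ is anchored. This is a contradiction.

Now let $W,W'\in\mathcal W_t$ meet cores $C,C'$, respectively. Their tops $w\in C$ and $w'\in C'$ lie on the path from $t$ to the root, say with $w$ no higher than $w'$. Then $w\in W'$, so $C$ meets $W'$ and therefore contains $w'$. Hence $C=C'$. If no member of $\mathcal W_t$ meets a core, any core can be taken as $C_t$. □

For a vertex $x$ in a core, let $R_x$ consist of $x$ and all vertices of the other cores. Call $S\subseteq V$ *$(t,x)$-good* if $S\cup R_x$ meets every $Y\in\mathcal L_t$ with $\varphi_t(Y)<0$. Lemmas 2.3 and 4.1 give two facts.

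- **(G1)** Every feasible set is $(t,x)$-good.
- **(G2)** If $S$ is $(t,x)$-good and $x\in S\cap C_t$, then $S$ meets every member of $\mathcal W_t$.

To express goodness in linear algebra, we use the randomized representation of gammoids.

**Lemma 4.2** ([15]; see [12])**:** *Given a digraph and a set $O$ of $\rho$ of its vertices, call a vertex set $I$ linked if $|I|$ vertex-disjoint paths lead from $I$ to $O$. For $0<\varepsilon<1$, a randomized algorithm computes a rational matrix with $\rho$ rows and one column per vertex, in time polynomial in the size of the digraph and $\log(1/\varepsilon)$. With probability at least $1-\varepsilon$, its linearly independent column sets are exactly the linked sets.*

**Lemma 4.3:** *Given $t$, $x$ and $\varepsilon$, we can compute an integer $0\le\rho\le\delta$ and subspaces $F(v)\subseteq\mathbf Q^\rho$ $(v\in V)$ in time polynomial in $L$, $\delta$ and $\log(1/\varepsilon)$. With probability at least $1-\varepsilon$, they satisfy for all $S\subseteq V$*

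$$S\text{ is }(t,x)\text{-good}\iff F(S):=\sum_{v\in S}F(v)=\mathbf Q^\rho. \tag{4.1}$$

**Proof.** Let $t_0,\dots,t_p$ be the path from $t$ to the root. Build a directed network $H$ on $V\cup\{\sigma,\tau\}$ with the following arcs:

- both orientations of each edge $e$, with capacity $u(e)$;
- the arcs $(t_i,\tau)$, with capacity $\eta_t(t_i)$;
- the arcs $(t_i,t_{i+1})$ and the arcs $(\sigma,y)$ for $y\in R_x$, with infinite capacity.

Let $H_S$ be obtained by adding infinite arcs $(\sigma,y)$ for $y\in S$.

Consider a $\sigma$-$\tau$ cut of $H_S$ with sink side $Y\cup\{\tau\}$, where $Y\subseteq V$. It is finite exactly when $Y$ avoids $S\cup R_x$ and either belongs to $\mathcal L_t$ or misses the path. Its capacity is then

$$\kappa(Y)+\eta_t(V-Y)=D+\varphi_t(Y). \tag{4.2}$$

If $Y$ misses the path, this is at least $D$. Hence $S$ is $(t,x)$-good if and only if $H_S$ has a flow of value $D$.

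A nonempty set avoiding $R_x$ contains no core, so its capacity is at least $g$. By (4.2), every $\sigma$-$\tau$ cut of $H$ has capacity at least $g$. Compute an integral maximum flow $f$ of $H$ and write its value as $D-\rho$. Then $0\le\rho\le\delta$, and the residual capacities of the arcs into $\tau$ sum to $\rho$.

Since $f$ is maximum in $H$, every augmenting path for $f$ in $H_S$ begins with an added arc. Therefore $S$ is $(t,x)$-good if and only if the residual network of $f$, with $\sigma$ deleted, can carry $\rho$ units from $S$ to $\tau$. In this residual network, delete the arcs leaving $\tau$, and replace each arc of capacity $a$ by $\min\{a,\rho\}$ parallel arcs. The resulting digraph $H'$ has $O(\delta(n+m))$ arcs, exactly $\rho$ of which enter $\tau$. The condition now says that $H'$ has $\rho$ arc-disjoint paths from $S$ to $\tau$.

Apply Lemma 4.2 to the line digraph of $H'$, taking for $O$ the arcs into $\tau$. Let $F(v)$ be the span of the columns of the arcs with tail $v$. The required paths exist exactly when the arcs with tails in $S$ include a linked set of size $\rho$. This proves (4.1). For $\rho=0$ no matrix is needed, as both sides of (4.1) always hold. □

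### 4.2. A Single-Exponential Algorithm

We use the method of representative families, which originates with Lovász [13] and Marx [15]. Its use for pruning weighted dynamic programs is due to Bodlaender et al. [4] and Fomin et al. [6]. The following form is convenient.

**Lemma 4.4** (cf. [6, 13])**:** *Given subspaces $F(v)\subseteq\mathbf Q^\rho$ and a family $\mathcal A$ of vertex sets, we can select a subfamily $\mathcal A'$ of at most $2^\rho$ sets with the following property. Whenever $A\in\mathcal A$, $B\subseteq V$ and $F(A\cup B)=\mathbf Q^\rho$, some $A'\in\mathcal A'$ satisfies $c(A')\le c(A)$ and $F(A'\cup B)=\mathbf Q^\rho$. The time is polynomial in $2^\rho$ and the size of the given data.*

**Proof.** Let $\omega(A)$ be the exterior product of a basis of $F(A)$, the empty product being $1$. It lies in the exterior algebra of $\mathbf Q^\rho$, which has dimension $2^\rho$. Scan $\mathcal A$ in order of nondecreasing cost, and select $A$ if $\omega(A)$ is not spanned by the vectors of the sets already selected. This requires only determinants and Gaussian elimination.

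Suppose that $F(A\cup B)=\mathbf Q^\rho$. Extend the basis of $F(A)$ to a basis of $\mathbf Q^\rho$ by vectors of $F(B)$, and let $\xi$ be their exterior product. Then $\omega(A)\wedge\xi$ is nonzero and has degree $\rho$. The vector $\omega(A)$ is a linear combination of vectors $\omega(A')$ with $A'\in\mathcal A'$ and $c(A')\le c(A)$. For one of them, $\omega(A')\wedge\xi$ is nonzero and has degree $\rho$. This implies $F(A'\cup B)=\mathbf Q^\rho$. □

We say that a family $\mathcal A$ of subsets of $Z\subseteq V$ *serves* $Z$ if, for every feasible $S$, some $A\in\mathcal A$ has $c(A)\le c(S\cap Z)$ and makes $A\cup(S-Z)$ feasible. The family $\{\emptyset,\{t\}\}$ serves $\{t\}$. If $\mathcal A_1$ and $\mathcal A_2$ serve disjoint sets $Z_1$ and $Z_2$, then

$$\mathcal A_1*\mathcal A_2=\{A_1\cup A_2\mid A_1\in\mathcal A_1,\ A_2\in\mathcal A_2\}$$

serves $Z_1\cup Z_2$, because we can replace the two parts of $S$ one after the other. The algorithm alternates such products with a pruning step.

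**Algorithm DIFFERENCE**

**Step 0:** Construct $T$ and the cores. For every vertex $t$ and every vertex $x$ in a core, compute the subspaces of Lemma 4.3 with $\varepsilon=1/(2n^2)$.

**Step 1:** For $t=v_1,\dots,v_n$ in this order, put $Z:=\{t\}$ and $\mathcal A_t:=\{\emptyset,\{t\}\}$. Then do the following for each child $s$ of $t$.

- **(1-1)** Put $Z:=Z\cup X(s)$. Let $\mathcal A$ consist of those $A\in\mathcal A_t*\mathcal A_s$ for which $A\cup(V-Z)$ is feasible.
- **(1-2)** For each vertex $x$ in a core, apply Lemma 4.4, with the subspaces for $(t,x)$, both to $\mathcal A$ and to $\{A\in\mathcal A\mid x\in A\}$. Replace $\mathcal A_t$ by the family of all selected sets.

**Step 2:** Output a cheapest feasible member of $\mathcal A_{v_n}\cup\{V\}$. □

**Lemma 4.5:** *If (4.1) holds for all pairs $(t,x)$, then $\mathcal A_t$ serves $Z$ after each execution of (1-2).*

**Proof.** By induction, the product in (1-1) serves $Z$. So does its subfamily $\mathcal A$, since supersets of feasible sets are feasible.

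Let $S$ be feasible and put $B=S-Z$. Choose $A\in\mathcal A$ such that $c(A)\le c(S\cap Z)$ and $A\cup B$ is feasible. The core $C_t$ is deficient, so it contains a vertex $x\in A\cup B$. By (G1), $A\cup B$ is $(t,x)$-good. By (4.1) and Lemma 4.4, step (1-2) selects a set $A'$ such that $c(A')\le c(A)$ and $A'\cup B$ is $(t,x)$-good. If $x\in A$, we take $A'$ from the second selection, so that $x\in A'$. In either case $x\in A'\cup B$.

It remains to show that $A'\cup B$ meets every $W\in\mathcal W$.

- If $W\subseteq Z$, then $A'$ meets $W$ by the test in (1-1).
- If $W\subseteq V-Z$, then $B$ meets $W$, since $S$ is feasible.
- Otherwise the subtree $W$ contains an edge of $T$ leaving $Z$. The set $Z$ consists of $t$ and entire subtrees of its children, so this edge is incident with $t$. Thus $W\in\mathcal W_t$, and (G2) applies. □

**Theorem 4.6:** *Suppose that capacities and demands are integers and costs are rational, and let $\delta=D-g$. Algorithm* DIFFERENCE *runs in $2^{O(\delta)}L^{O(1)}$ time. Its output is always feasible and is optimal with probability at least $1/2$.*

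**Proof.** Step 0 applies Lemma 4.3 at most $n^2$ times, so all applications succeed with probability at least $1/2$. (If the normalization produces several components, we use the original $n$ in $\varepsilon$, and this bound holds for all components together.) In that event $\mathcal A_{v_n}$ serves $V$ by Lemma 4.5, and hence it contains an optimal solution.

Each family $\mathcal A_t$ has at most $2n\cdot2^\delta$ members, so each product has at most $4n^2\cdot4^\delta$ members. There are $n-1$ products. Each feasibility test takes $n$ maximum flow computations, and each application of Lemma 4.4 takes $2^{O(\delta)}L^{O(1)}$ time. □

Taking the best of $j$ runs reduces the failure probability to $2^{-j}$. Since $\delta\le D$, the running time is in particular $2^{O(D)}L^{O(1)}$.

## 5. Hardness Results

We use two known consequences of ETH. An independent set of size $q$ in an $N$-vertex graph cannot be detected in $f(q)N^{o(q)}$ time for any computable $f$ [5]. On graphs of maximum degree three, the independent set problem cannot be solved in $2^{o(N)}$ time [8]. The randomized form of ETH excludes bounded-error algorithms as well, both here and in the next theorem.

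**Theorem 5.1:** *The following hold even for polynomially bounded integer capacities and demands.*

(i) *Under ETH,* SOURCE LOCATION *cannot be solved in $f(\alpha)L^{o(\alpha)}$ time for any computable $f$, nor in $2^{o(D)}L^{O(1)}$ time.*

(ii) *For every fixed rational $\varepsilon>0$,* SOURCE LOCATION *with costs in $\{1,1+\varepsilon\}$ is NP-hard.*

**Proof.** Let $H$ be a graph of maximum degree $\Delta$, and put $\beta=4\Delta+1$. Give each edge of $H$ capacity one. Add a vertex $t$, joined to each $v\in V(H)$ with capacity $\beta-\deg_H(v)$. In this network a set $X\subseteq V(H)$ has capacity

$$\kappa_0(X)=\beta|X|-2e(X), \tag{5.1}$$

where $e(X)$ counts the edges of $H$ inside $X$. The function $\kappa_0$ is increasing with respect to inclusion.

(i) Give $t$ demand $q\beta$ and cost $q+1$. Give every other vertex demand $\beta$ and cost one. All cuts have capacity at least $\beta$, so every nonempty set covers the vertices of $H$. For $S\subseteq V(H)$, monotonicity gives $\lambda(S,t)=\kappa_0(S)$. By (5.1), the feasible sets of cost at most $q$ are exactly the independent sets of size $q$. Here $\alpha=q$, and $D\le13|V(H)|$ when $\Delta\le3$. Both claims follow.

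(ii) Take a 3SAT formula with $p\ge2$ clauses, each on three distinct variables. Let $H$ have a triple $V_i$ of vertices for the literals of clause $i$, with edges joining contradictory literals. The formula is satisfiable exactly when some independent set has one vertex in each $V_i$.

To the network above add vertices $y_1,\dots,y_p$, joining $y_i$ to each vertex of $V_i$ with capacity $\beta+1$. Put $d(y_i)=3\beta+1$ and $d(t)=p(2\beta+1)$, and give these vertices cost $1+\varepsilon$. The vertices of $H$ have demand zero and cost one.

The disjoint sets $V_i\cup\{y_i\}$ have capacity $3\beta$ and are deficient. A feasible set $S$ of cost at most $p$ therefore consists of one vertex from each $V_i$. Its capacity is $p(2\beta+1)-2e(S)$, so it covers $t$ only if it is independent.

Conversely, let $S$ be such an independent set. Saturate all edges leaving $S$, and split the flow reaching $y_i$ equally between the two vertices of $V_i-S$. Each vertex of $V(H)-S$ receives at most $\Delta+(\beta+1)/2=\beta-\Delta$ units and can forward them to $t$. Thus $t$ is covered.

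Now let $Y$ contain $y_i$ and avoid $S$. If $t\in Y$, then $\kappa(Y)\ge d(t)\ge d(y_i)$. Otherwise the monotonicity of $\kappa_0$ gives

$$\kappa(Y)\ge\beta|V_i\cap Y|+(\beta+1)|V_i-Y|\ge3\beta+1.$$

Hence $S$ is feasible. □

We next consider the coefficient of $\alpha$. In problem MAX-WEIGHT $q$-CLIQUE, we are given integer tables $w_{ij}$ $(1\le i<j\le q)$ and an integer $\theta$. We must decide whether some $b\in\{1,\dots,N\}^q$ satisfies $w(b):=\sum_{i<j}w_{ij}(b_i,b_j)\ge\theta$. This problem has served as a basis for conditional lower bounds, for example in [2], where tables are also encoded by their second differences.

**Theorem 5.2:** *Fix an integer $q\ge3$ and a rational $\alpha>q/2$. Then* MAX-WEIGHT $q$-CLIQUE *reduces to at most $qN$ instances of* SOURCE LOCATION *with demand ratio at most $\alpha$. Each instance has $qN+2$ vertices and is built with $O(N^2)$ arithmetic operations.*

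**Proof.** Join two vertices $t,h$ by $q$ internally disjoint paths $t=x_{i,0},x_{i,1},\dots,x_{i,N},h$. Choose an integer $z>4(q^2\max|w_{ij}|+|\theta|)$. For $i<j$ and $1\le a,a'<N$, add a *cross edge* $(x_{i,a},x_{j,a'})$ with the positive capacity

$$z-w_{ij}(a+1,a'+1)+w_{ij}(a+1,a')+w_{ij}(a,a'+1)-w_{ij}(a,a').$$

For $b\in\{1,\dots,N\}^q$, put $|b|=\sum_ib_i$ and $Y_b=\{x_{i,a}\mid 1\le i\le q,\ 0\le a<b_i\}$. With brackets denoting indicators, the cut $Y_b$ counts the above edge $[a<b_i]+[a'<b_j]-2[a<b_i][a'<b_j]$ times. After telescoping, the cross edges contribute

$$2w(b)-z|b|^2+\sum_i\psi_i(b_i)$$

to $\kappa(Y_b)$, for integer tables $\psi_i$ computable with $O(N^2)$ operations.

Let the integer $K$ exceed the total cross capacity plus $\sum_{i,a}|\psi_i(a)|+z(qN)^2+2|\theta|$, and let $\Gamma>(3q+1)K$. Give $(x_{i,a-1},x_{i,a})$ capacity $\Gamma+3K-\psi_i(a)$, and give $(x_{i,N},h)$ capacity $\Gamma$. Then

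$$\kappa(Y_b)=q(\Gamma+3K)+2w(b)-z|b|^2, \tag{5.2}$$

which decreases strictly with $|b|$ by the choice of $z$.

We build one instance for each $\ell\in\{q,\dots,qN\}$. Put $d(t)=q(\Gamma+3K)+2\theta-z\ell^2$, and give all other vertices demand $2\Gamma$. Taking $\Gamma$ large enough makes the demand ratio at most $\alpha$. With $Q=(q+1)N$, put $c(t)=c(h)=qQ$ and $c(x_{i,a})=Q-a$ for $a\ge1$.

Let $S$ be feasible with $c(S)\le qQ-\ell$. It avoids $t$ and $h$, and it has at most $q$ vertices, since $(q+1)(Q-N)=qQ$. It meets each set $\{t,x_{i,1},\dots,x_{i,N}\}$, whose capacity is at most $q(\Gamma+3K)-2K<d(t)$. Thus $S=\{x_{1,b_1},\dots,x_{q,b_q}\}$ for some $b$, and the cost bound is equivalent to $|b|\ge\ell$.

Any set $S$ of this form covers all vertices other than $t$, since every cut contains two path edges. A set containing $t$ and avoiding $S$ either equals $Y_{b'}$ for some $b'\le b$, or cuts at least $q+1$ path edges. In the latter case its capacity is at least $(q+1)\Gamma>d(t)$. By (5.2), $S$ is therefore feasible exactly when

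$$2w(b)-z|b|^2\ge2\theta-z\ell^2.$$

For $|b|\ge\ell$, this holds exactly when $|b|=\ell$ and $w(b)\ge\theta$. Trying every $\ell$ completes the reduction. □

Consequently, for fixed $0<\varepsilon<1$, lowering the exponent in Theorem 3.5 to $(2-\varepsilon)\alpha+O(1)$ would solve MAX-WEIGHT $q$-CLIQUE with $N^{(1-\varepsilon/2)q+O(1)}$ operations.

## 6. Conclusion

We have shown that SOURCE LOCATION with arbitrary costs is strongly polynomial whenever the demands are positive and their ratio is bounded by a constant. For integer capacities and demands, a randomized algorithm solves it in time single-exponential in the difference of the demands, and hence in the maximum demand. Both exponents are optimal up to constant factors under (randomized) ETH. Randomness enters only through Lemma 4.2, and we leave open whether the bound $2^{O(\delta)}L^{O(1)}$ can be attained deterministically.
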